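\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\setitemize{label=\scriptsize{$\blacksquare$},topsep=0.2em}
\setenumerate{label=(\alph*),topsep=0.2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Po}{\mathbf P}
\newcommand{\Qo}{\mathbf Q}
\newcommand{\Ho}{\mathbf H}
\newcommand{\Wo}{\mathbf W}
\newcommand{\NN}{\mathbf N}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
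\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Null}{\operatorname{Null}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\hs}[1]{\lVert#1\rVert_{\mathrm{HS}}}
\newcommand{\tto}{\rightsquigarrow}

\title{Null Space Cascades for Inverse Problems:\\
Optimal Errors and the Limits of Two-Step Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Null space networks and other two-step methods apply one convolutional network to a
linear reconstruction. Iterative methods alternate between such networks and the forward
operator. Regularization theory covers both designs, but does not say which is more
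accurate. We determine exactly the smallest mean squared error that can be reached with
any given number of stages, for networks of bounded size on large images. The result
holds for deterministic Fourier sampling patterns whose point spread functions converge
uniformly, and for every square integrable stationary image model generated from
independent random variables. The optimal error is given by a recursion for spectral
densities, into which the operator enters only through its sampling density. A dichotomy
follows. If this density takes only the values zero and one, as in limited-angle
tomography and band-limited deconvolution, two-step networks are as accurate as all
iterative ones. In every other case, including sparse-view tomography and randomly
undersampled MRI, there are image models for which one more stage lowers the optimal
error by an arbitrarily large factor, however many stages precede it.
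\end{abstract}

\section{Introduction}\label{sec:intro}

We consider limited data problems of the type
\begin{equation}\label{eq:ip}
 \text{Recover an image $x\in X_n$ from}\quad y=\Ao_n x\,.
\end{equation}
Here $X_n$ is the space of real images with $n^d$ pixels. The linear operator $\Ao_n$
determines some Fourier coefficients of $x$ and carries no information about the others.
Undersampled magnetic resonance imaging (MRI) and deconvolution with a band-limited
kernel are of this type. So are the Fourier slice models of limited-angle and sparse-view
computed tomography (CT).

Write $\Qo_n=\Ao_n^+\Ao_n$, where $\Ao_n^+$ is the Moore--Penrose inverse, and let
$\Po_n=\Id-\Qo_n$ be the projector onto $\ker(\Ao_n)$. The data are equivalent to the
linear reconstruction $z=\Qo_nx$. The component $\Po_nx$ has to be inferred from prior
knowledge about the images.

\subsection{Two-step and iterative networks}

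A two-step method improves $z$ by a convolutional neural network (CNN) $\NN$. A residual
network returns $z+\NN(z)$, see \cite{jin}. A null space network returns $z+\Po_n\NN(z)$,
which agrees with the data \cite{mardani,sah}. Schwab, Antholzer and Haltmeier
\cite{sah} proved that null space networks give convergent regularization methods with
rates. Their theory has been developed further in \cite{sah2,fgh,hh}. Iterative networks
instead use several CNNs and apply $\Po_n$, or a function of $\Ao_n^*\Ao_n$, after each
of them \cite{schlemper,hammernik,modl}.

The theorems of \cite{sah} hold for every Lipschitz correction with values in the null
space. They show that the images which a given network reproduces are recovered stably.
They do not show how close these images can be brought to the ones of interest. The paper
\cite{sah} ends by calling for a comparison of null space networks with residual and
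iterative networks, for limited data CT and for deconvolution.

Every reconstruction is a function of $z$, so for unrestricted $\NN$ there is nothing to
compare. The question has content because a CNN is local, while $\Po_n$ is not. Since
$\Po_n$ is a convolution, one may hope that a large CNN can imitate it, and this is one
motivation for two-step methods \cite{jin}. On the other hand, iterative networks have
performed markedly better in sparse-view CT \cite{genzel}. We determine exactly when the
hope is justified.

\subsection{Exact errors by message passing}

The closest earlier results belong to the theory of approximate message passing. It
describes the error of certain iterations by a scalar recursion, called state evolution.
This description has been proved for Gaussian matrices \cite{bm} and for rotationally
invariant matrices \cite{rsf,takeuchi}, in both cases also for denoisers that couple
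pixels \cite{mrb,fletcher}. For partial Fourier matrices it was proposed in \cite{myp,mp}.
The universality theorems of \cite{dls,dsl,wzf} reach structured matrices, for pixelwise
nonlinearities and under an invariance with respect to random signs or signed
permutations. Optimality of message passing among first order methods was proved in
\cite{cmw,mw} for matrices with independent entries and in \cite{dlm} for spiked models
with rotationally invariant noise.

These assumptions exclude the usual imaging situation, where neighboring pixels are
dependent, the networks act on patches, and the sampling pattern is fixed and of variable
density. For variable density sampling, a state evolution with colored Gaussian noise was
observed numerically in \cite{millard}.

\subsection{Null space cascades and main results}

We study cascades of $T$ local networks with an application of $\Po_n$ between
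consecutive ones (Definition~\ref{def:cascade}). The receptive fields, channel numbers and
Lipschitz constants are arbitrary, but stay bounded as $n\to\infty$. Let $\Res_T$ be the
smallest asymptotic mean squared error per pixel of such cascades. Let $\Null_T$ be the
same quantity when the output is made consistent with the data by a final projection.
Thus $\Res_1$ belongs to residual networks and $\Null_1$ to null space networks.

Our assumption on the operators is that the kernel of $\Qo_n$ converges uniformly. The
Fourier transform $\omega$ of the limit takes values in $[0,1]$ and gives the fraction of
measured coefficients near each frequency. Let $x$ be a stationary image model with
spectral density $\Sigma_x$. Starting from $e_0\coloneqq(1-\omega)\Sigma_x$, define
functions $r_t,e_t$ of the frequency as follows.
\begin{itemize}
\item Let $\nu^{t-1}$ be a centered stationary Gaussian field with spectral density
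$\omega e_{t-1}$, independent of $x$. With $\omega$ acting as a Fourier multiplier, put
\begin{equation}\label{eq:rec1}
 \zeta^{t-1}\coloneqq\omega x+\nu^{t-1},\qquad
 r_t\coloneqq\text{spectral density of }x-\E[x\mid\zeta^{t-1}]\,.
\end{equation}
\item Put $e_t\coloneqq0$ where $e_{t-1}=0$. Elsewhere put
\begin{equation}\label{eq:rec2}
 e_t\coloneqq\frac{(1-\omega)\,r_t\,e_{t-1}}{e_{t-1}-\omega r_t}\,,
 \qquad\text{that is,}\qquad
 \frac1{r_t}=\frac{\omega}{e_{t-1}}+\frac{1-\omega}{e_t}\,.
\end{equation}
\end{itemize}
Our main result (Theorem~\ref{thm:main}) is that
\begin{equation*}
 \Res_T=\int r_T(k)\,dk\qquad\text{and}\qquad\Null_T=\int e_T(k)\,dk
 \qquad\text{for every }T\ge1\,.
\end{equation*}
In words, the best $t$-th network is the optimal denoiser for colored Gaussian noise. This
noise is the aliasing caused by the errors of the previous stage in distant parts of the
image. It is absent if $\omega$ takes only the values $0$ and $1$, and then one stage
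suffices. For every other $\omega$, no fixed number of stages suffices for all image
models (Theorem~\ref{thm:dichotomy}). For equiangular CT, the border between the two cases
is the Nyquist condition on the number of views.

For independent pixels and constant $\omega$, the recursion reduces to the state evolution
of \cite{myp,mp,rsf}. We take the use of divergence-free nonlinearities from \cite{mp}, and
the reduction of an arbitrary algorithm to a Gaussian sufficient statistic from
\cite{cmw,mw}. The new ingredient is a limit theorem for local networks and deterministic
sampling patterns (Theorem~\ref{thm:limit}). We are not aware of an earlier proof of such
a theorem, or of an earlier determination of the optimal errors of these architectures.

\subsection{Outline}

Section~\ref{sec:theory} introduces sampling densities and image models, constructs a
limit of the projectors $\Qo_n$, and proves convergence to it. Section~\ref{sec:opt}
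defines null space cascades, computes their optimal errors and derives the dichotomy.
Section~\ref{sec:conclusion} discusses the scope of the results and open questions.

\section{A theory of aliasing in large images}\label{sec:theory}

Throughout the paper, $n$ runs through an unbounded set of odd integers. We identify
$G_n=(\Z/n\Z)^d$ with $\{j\in\Z^d:\abs{j}_\infty<n/2\}$ and set $X_n=\R^{G_n}$. For a random
image $a$ we write $\norm{a}_n^2=n^{-d}\,\E\sum_j\abs{a_j}^2$. Shifts are denoted by
$(S_la)_j=a_{j+l}$. The frequency domain $\TT^d=[-\pi,\pi)^d$ carries the normalized measure
$dk$, and $\check\varphi(j)=\int\varphi(k)\ee^{\ii j\cdot k}dk$. Constants $C$ do not depend
on $n$.

\subsection{Sampling densities and image models}

We assume that $\Qo_n$ is the Fourier multiplier with an even mask
$m_n\colon\frac{2\pi}nG_n\to\{0,1\}$, and that the mean is measured, $m_n(0)=1$. Its kernel
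is the point spread function $q_n(j)=n^{-d}\sum_km_n(k)\ee^{\ii j\cdot k}$.

\begin{definition}[Sampling density]\label{def:density}
An even measurable function $\omega\colon\TT^d\to[0,1]$ is the sampling density of
$(\Ao_n)_n$ if $\max_{j\in G_n}\abs{q_n(j)-\check\omega(j)}\to0$.
\end{definition}

No rate of convergence is required. The standard examples are the following.

\begin{proposition}\label{prop:examples}\mbox{}
\begin{enumerate}
\item \emph{Limited angle, deconvolution.} If $m_n$ is the indicator of a fixed symmetric
Jordan measurable set $\Omega\ni0$, such as a double wedge or a ball, then $\omega=1_\Omega$.
\item \emph{Random sampling.} Let $\omega$ be even and Riemann integrable, and measure the
pairs $\pm k\ne0$ independently with probability $\omega(k)$. Then almost surely $\omega$
is the sampling density.
\item \emph{Equiangular views.} Let $d=2$, $c>0$ and $p_n=\lfloor cn\rfloor$. Measure $k$ if
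its arc length distance from one of $p_n$ equiangular lines through $0$ is at most half the
grid spacing, that is, if $\dist(p_n\arg(k)/\pi,\Z)\le p_n/(n\abs k)$. Then
$\omega(k)=\min\{1,2c/\abs k\}$.
\item \emph{Finite Radon transform.} Let $d=2$ and $n$ be prime. Measure the sums along all
lines of $G_n$ in any $p_n$ directions, where $p_n/n\to c\in(0,1)$. Then $\omega\equiv c$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\omega$ is Riemann integrable, the kernel of its restriction to the grid converges to
$\check\omega$ in $\ell^2$. This follows from Parseval's identity after approximating
$\omega$ by trigonometric polynomials, and it proves (a). Together with Hoeffding's
inequality and the Borel--Cantelli lemma it proves (b). In (d) the mask is a union of $p_n$
lines through $0$, so $q_n(0)\to c$ and $\abs{q_n(j)}\le1/n$ for $j\neq0$.

For (c), put $t_n(k)=p_n\arg(k)/\pi$. Let $\chi(k,t)$ be a linear combination of functions
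$1_R(k)\ee^{2\pi\ii lt}$, where $l\in\Z$ and the axis-parallel rectangle $R$ has positive
distance from the axes unless $l=0$. Let $\bar\chi(k)$ be its mean over $t$. Then
\begin{equation}\label{eq:vdc}
 \max_j\Big|n^{-2}\sum_k\big(\chi(k,t_n(k))-\bar\chi(k)\big)\ee^{\ii j\cdot k}\Big|\to0\,.
\end{equation}
Indeed, for $l\ne0$ and in the integer variable $\kappa=nk/(2\pi)$, the second derivative of
the phase with respect to $\kappa_1$ is $4lp_n\kappa_1\kappa_2/\abs\kappa^4$. Its modulus is
of exact order $1/n$ on $R$. By van der Corput's second derivative test
\cite[Theorem~2.2]{gk}, each sum over $\kappa_1$ is $O(\sqrt n)$, uniformly in $j$.

Given $\varepsilon>0$, there are real functions $\chi^\pm$ of this form with
$\iint(\chi^+-\chi^-)\le\varepsilon$ that enclose the indicator of
$\{\dist(t,\Z)\le p_n/(n\abs k)\}$ for all large $n$. By \eqref{eq:vdc} with $j=0$, the grid
means of $\abs{m_n(k)-\chi^-(k,t_n(k))}$ and of $\abs{\omega-\bar\chi^-}$ are at most
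$\varepsilon+o(1)$. Applying \eqref{eq:vdc} to $\chi^-$ now shows that the kernel of
$m_n-\omega$ is bounded by $2\varepsilon+o(1)$.
\end{proof}

From now on the masks are deterministic and have a sampling density $\omega$. Let
$g=(g_j)_{j\in\Z^d}$ be a field of independent standard normal variables.

\begin{definition}[Image model]
An image model is a random field $x_j=\psi((g_{j+l})_{l\in\Z^d})$, where $\psi$ is measurable,
$\E x_0=0$ and $\E x_0^2<\infty$. The unknown image $x^{(n)}\in X_n$ is its restriction
to $G_n$.
\end{definition}

Any independent identically distributed variables with values in a Polish space can be
generated from the $g_j$. Hence the definition covers sparse images, stationary Gaussian
fields with a spectral density, and Poisson superpositions of random ellipses. The
condition $\E x_0=0$ is only a normalization.

\subsection{Diffuse and localized operators}

All objects in this subsection are sequences indexed by $n$. By a \emph{convolution} we mean
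a deterministic convolution operator on $X_n$ with norm at most $C$. It is \emph{diffuse} if
its kernel tends to zero uniformly. It is \emph{localized} if for every $\varepsilon>0$ there
is a finite set $J\subset\Z^d$ outside of which its kernel has $\ell^2$-norm at most
$\varepsilon$ for all large $n$. Truncating to $J$ and using the Cauchy--Schwarz inequality
shows that the product of a localized and a diffuse convolution is diffuse.

Let $\omega_n$ be the convolution with kernel $\check\omega(j)\prod_i(1-2\abs{j_i}/(n+1))$.
Its symbol is a Fej\'er mean of $\omega$ and so lies in $[0,1]$. The kernels of $\omega_n$
and $\omega_n^2$ converge in $\ell^2$ to those of $\omega$ and $\omega^2$, as one sees by
comparing with a Fej\'er mean of fixed order. Hence both are localized, and
$\Ho_n\coloneqq\Qo_n-\omega_n$ is diffuse. From $\Qo_n^2=\Qo_n$ we obtain
\begin{equation}\label{eq:H2}
 \Ho_n^2=\omega_n(1-\omega_n)+(1-2\omega_n)\Ho_n\,,\qquad
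 \Qo_n\Ho_n=(1-\omega_n)(\omega_n+\Ho_n)\,.
\end{equation}

Let $g,g'$ be independent standard normal vectors in $X_n$. A \emph{coefficient} is a
$C^1$ map $a\colon X_n^2\to X_n$ that commutes with shifts and satisfies $\abs{a_j}\le C$ and
$\norm{Da}\le C$, where $\norm{Da}$ is the operator norm of the Jacobian. We regard $a(g,g')$
as a random diagonal matrix. A \emph{banded operator} is a sum $\sum_{l\in J}a^lS_l$ with
coefficients $a^l$ and a fixed finite set $J$. Products and transposes of banded operators
are banded. Coefficients and banded operators are \emph{centered} if they have expectation
zero.

The expectation of a product of banded operators and convolutions is a convolution. We put
$\hs{V}^2=n^{-d}\,\E\operatorname{tr}(VV^\top)$. For a convolution, $\hs V$ is the
$\ell^2$-norm of the kernel. We use two standard facts about Lipschitz $C^1$ functions of a
standard normal vector \cite{pisier,np}:
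\begin{gather}
 \E\abs{F-\E F}^p\le C\,\E\abs{\nabla F}^p\qquad\text{for }p=2,4\,,\label{eq:poincare}\\
 \Cov(F(g),F'(g))=\int_0^1\E\big\langle\nabla F(g),
 \nabla F'\big(\tau g+\sqrt{1-\tau^2}\,g'\big)\big\rangle\,d\tau\,.\label{eq:cov}
\end{gather}

The next lemma is a statement of asymptotic freeness. For flat unitary matrices randomized
by signs and permutations, such statements are known \cite{af}. Here the coefficients may
depend on each other and may have been computed with the help of the convolutions.

\begin{lemma}\label{lem:free}
If $p\ge1$, $B_1,\dots,B_p$ are centered banded operators and $K_1,\dots,K_{p-1}$ are diffuse,
then $\hs{\E[B_1K_1B_2\cdots K_{p-1}B_p]}\to0$.
\end{lemma}

\begin{proof}
A shift of a diffuse convolution is diffuse, so we may assume that each $B_m$ is a centered
coefficient $a^m$. We prove the claim by induction on $p$, together with
\begin{equation}\label{eq:flat}
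 \E\max_j\abs{(K_0a^1K_1\cdots a^pK_p)_{0j}}^2\to0\qquad\text{for diffuse }K_0,\dots,K_p\,.
\end{equation}
For $p=0$, \eqref{eq:flat} is the definition of a diffuse convolution.

We first estimate a gradient. Let $V=K_0a^1K_1\cdots a^pK_p$, where $K_p$ need not be diffuse.
Write $V=V^ma^m\tilde V^m$ with $V^m=K_0a^1\cdots K_{m-1}$. The product rule and
$\norm{Da^m}\le C$ give
\[
 \abs{\nabla V_{0j}}^2\le C\sum_{m=1}^p\sum_l(V^m_{0l})^2(\tilde V^m_{lj})^2\,.
\]
All rows and columns of $V^m$ and $\tilde V^m$ have norm at most $C$. Therefore
\begin{equation}\label{eq:grad}
 \sum_j\abs{\nabla V_{0j}}^2\le C\,,\qquad
 \max_j\abs{\nabla V_{0j}}^2\le C\sum_{m=1}^p\max_l\abs{V^m_{0l}}^2\,.
\end{equation}

Now assume \eqref{eq:flat} for fewer than $p$ coefficients, and put
$K=\E[a^1K_1\cdots K_{p-1}a^p]$. If $p=1$, then $K=0$. Otherwise
\[
 \hs K^2=(KK^\top)_{00}=\Cov(a^1_0,Y)\quad\text{with}\quad
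 Y=(K_1a^2\cdots K_{p-1}a^pK^\top)_{00}\,.
\]
By \eqref{eq:poincare}, \eqref{eq:grad} and the induction hypothesis, $\Var Y\to0$. Hence
$\hs K\to0$. For the product $V$ in \eqref{eq:flat}, this implies
$\max_j\abs{\E V_{0j}}\le\hs{K_0KK_p}\to0$. Finally, by \eqref{eq:poincare} and \eqref{eq:grad},
\[
 \E\max_j\abs{V_{0j}-\E V_{0j}}^4\le C\,\E\sum_j\abs{\nabla V_{0j}}^4
 \le C\sum_{m=1}^p\E\max_l\abs{V^m_{0l}}^2\to0\,.
\]
This proves \eqref{eq:flat} for $p$.
\end{proof}

A \emph{chain} of length $p\ge0$ is a product $B_0\Ho_nB_1\cdots\Ho_nB_p$ of banded operators
in which $B_0,\dots,B_{p-1}$ are centered. A shift-equivariant $C^1$ field $U=U(g)$ is
\emph{reduced} if $DU$ is a finite sum of chains, plus a term whose operator norm tends to zero
uniformly. Such fields have no long range correlations.

\begin{lemma}\label{lem:local}
If $U$ and $U'$ are reduced, then the matrix $\Cov(U,U')$ is a localized convolution.
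\end{lemma}

\begin{proof}
By \eqref{eq:cov} and dominated convergence in $\tau$, it suffices to show that
$\E[VV'^\top]$ is localized for any chains $V=B_0\Ho_n\cdots B_p$ and
$V'=B_0'\Ho_n\cdots B'_{p'}$. We use induction on $p+p'$, the case $p=p'=0$ being clear. Split
the middle factor as $B_pB_{p'}'^\top=B^\circ+\bar B$, where $\bar B$ is its expectation. The
contribution of $B^\circ$ tends to zero in $\hs\cdot$ by Lemma~\ref{lem:free}.

If $p=0<p'$, the contribution of $\bar B$ is
$\bar B\Ho_n\E[B_{p'-1}'^\top\Ho_n\cdots B_0'^\top]$, which also tends to zero by
Lemma~\ref{lem:free}. The case $p'=0<p$ is symmetric. If $p,p'\ge1$, then by \eqref{eq:H2} the
factor between $B_{p-1}$ and $B_{p'-1}'^\top$ is
\[
 \Ho_n\bar B\Ho_n=\bar B\omega_n(1-\omega_n)+\bar B(1-2\omega_n)\Ho_n\,.
\]
The second term is diffuse, so its contribution tends to zero by Lemma~\ref{lem:free}. The first
term is localized. Truncating its kernel to a suitable finite set changes its contribution by at
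most $C\varepsilon$ in $\hs\cdot$, with $C$ independent of $\varepsilon$. The truncated operator
can be absorbed into $B_{p-1}$. This leaves two chains of lengths $p-1$ and $p'-1$, to which the
induction hypothesis applies. As $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

\subsection{The limit projector}

On a probability space with a measure preserving action $(S_j)_{j\in\Z^d}$, we identify
$a\in L^2$ with the stationary field $a_j=S_ja$. We write $\norm a$ for its norm and $[a]$ for the
closed span of the $a_j$. Conditioning on a field means conditioning on all its values. A centered
field has the spectral density $\Sigma_a$ if $\E[a_0a_j]=\check\Sigma_a(j)$ for all $j$.

\begin{lemma}\label{lem:space}
There are such a probability space carrying the field $g$, a closed invariant subspace
$\cN\subset L^2$, and a linear isometry $\Wo\colon\cN\to L^2$ commuting with shifts, such that:
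\begin{enumerate}
\item $L^2=\R\oplus\cN\oplus\Wo\cN$ orthogonally, and $\cN$ contains all centered square
integrable functions of $g$;
\item $\Wo\cN$ is a centered Gaussian space that is independent of $g$;
\item every centered $a\in L^2$ has a spectral density.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\cF_0=\sigma(g)$ and $\cN_0=L^2(\cF_0)\ominus\R$. Given $\cF_t$ and $\cN_t$, adjoin an
isonormal Gaussian process $\Wo_t$ over the Hilbert space $\cN_t$, independent of $\cF_t$. Extend
the action by $S_j\Wo_tu=\Wo_tS_ju$, and set
\[
 \cF_{t+1}=\cF_t\vee\sigma(\Wo_t)\,,\qquad
 \cN_{t+1}=L^2(\cF_{t+1})\ominus\big(L^2(\cF_t)\oplus\Wo_t\cN_t\big)\,.
\]
On the resulting product space, $\cN=\bigoplus_t\cN_t$ and $\Wo=\bigoplus_t\Wo_t$ satisfy (a) and
(b). By the Wiener chaos decomposition, $L^2(\cF_t)$ is the sum of the symmetric tensor powers of
$[g]\oplus\bigoplus_{t'<t}\Wo\cN_{t'}$. The spectral measure of a tensor product is the convolution
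of those of its factors, and convolution preserves absolute continuity. So (c) follows by induction
on $t$.
\end{proof}

By (c), every bounded even function $\varphi\colon\TT^d\to\R$ acts on centered fields as a Fourier
multiplier $a\mapsto\varphi a$. It preserves every closed invariant subspace of centered fields.
If $[a]\perp[b]$, then $\Sigma_{a+b}=\Sigma_a+\Sigma_b$. Consequently, when a field is projected
onto a closed invariant subspace, the spectral density of the error decreases pointwise as the
subspace grows.

\begin{definition}[Limit projector]
With $\vartheta=\sqrt{\omega(1-\omega)}$, define for $c\in\R$ and $u,u'\in\cN$
\[
 \Qo(c+u+\Wo u')\coloneqq c+(\omega u+\vartheta u')+\Wo\big(\vartheta u+(1-\omega)u'\big)\,.
\]
Further, put $\Po\coloneqq\Id-\Qo$, and $\Ho u\coloneqq\Wo\vartheta u$ for $u\in\cN$.
\end{definition}

The matrix $\bigl(\begin{smallmatrix}\omega&\vartheta\\\vartheta&1-\omega\end{smallmatrix}\bigr)$
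is symmetric and idempotent. Hence $\Qo$ is an orthogonal projector that commutes with shifts. For
$u\in\cN$ we have, in analogy with \eqref{eq:H2},
\begin{equation}\label{eq:Q}
 \Qo u=\omega u+\Ho u\,,\qquad\Qo\Ho u=(1-\omega)(\omega u+\Ho u)\,,\qquad
 \norm{\Po u}^2=\int(1-\omega)\Sigma_u\,dk\,.
\end{equation}
The Gaussian field $\Ho u$ is the aliasing produced by $u$. Its spectral density is
$\omega(1-\omega)\Sigma_u$.

\subsection{Convergence analysis}

We call a function on a Euclidean space \emph{smooth} if it is $C^2$ with bounded first and second
derivatives. A \emph{program} is a finite list of fields $\xi^1,\dots,\xi^t$ of the form
\[
 \xi^m=\Ho u^m\,,\qquad u^m=f_m\big((g_l,\xi^1_l,\dots,\xi^{m-1}_l)_{l\in J}\big)\,,
\]
where $J$ is finite, $f_m$ is smooth, $\E u^m=0$, and all derivatives
$\partial f_m/\partial\xi^{m'}_l$ have expectation zero. Gaussian integration by parts shows that
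then $u^m\perp\Wo\cN$. Thus $u^m\in\cN$, and $\xi^m$ is well defined.

An \emph{expression} $u$ is a smooth function of finitely many values of $g$ and of the fields of a
program. Its \emph{realization} $u^{(n)}$ is the random image given by the same formulas, with $g$
restricted to $G_n$, indices taken modulo $n$, and $\Ho_n$ in place of $\Ho$. Programs can be
concatenated, so smooth functions of finitely many shifted expressions are expressions.

The following proof uses Stein's method, in the spirit of its use for cavity fields in
\cite{chatterjee}.

\begin{proposition}\label{prop:se}
For every program and every finite $J$, the realization of $(g_l,\xi^1_l,\dots,\xi^t_l)_{l\in J}$
has bounded fourth moments and converges in distribution to this vector.
\end{proposition}

\begin{proof}
We use induction on $t$, the case $t=0$ being clear. In this proof all fields are realizations
unless stated otherwise, and we omit the superscript $(n)$. Their Jacobians have norm at most $C$,
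so their central fourth moments are bounded by \eqref{eq:poincare}.

Let $m,m'\le t$. The induction hypothesis gives $\E u^m_0\to0$, and hence $\E\xi^m_0\to0$. It also
shows that $\Cov(u^m,u^{m'})$ converges entrywise to its value in the limit space, and that in the
chain rule
\[
 Du^m=B+\sum_{i<m}B_i\Ho_nDu^i
\]
the banded operators $B_i$ satisfy $\norm{\E B_i}\to0$. Therefore $u^1,\dots,u^t$ are reduced. By
Lemma~\ref{lem:local}, the kernel of $\Cov(u^m,u^{m'})$ converges in $\ell^2$. By \eqref{eq:H2},
the matrix $\Cov(\xi^m,\xi^{m'})=\Ho_n^2\Cov(u^m,u^{m'})$ differs from
$\omega_n(1-\omega_n)\Cov(u^m,u^{m'})$ by a diffuse convolution. So the covariance matrix of
$\Xi=(\xi^m_l)_{m\le t,\,l\in J}$ converges to its value $\Lambda$ in the limit space.

Let $f$ be smooth, and let $F$ be the field with $F_0=f(g_J,\Xi)$. Put
\[
 F^\circ=F-\sum_{m\le t,\,l\in J}\E\Big[\frac{\partial f}{\partial\xi^m_l}(g_J,\Xi)\Big]S_l\xi^m\,.
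\]
Then $DF^\circ=B+\sum_mB_m\Ho_nDu^m$ with centered $B_m$, so $F^\circ$ is reduced. By
Lemma~\ref{lem:local}, $\Cov(F^\circ,\xi^m)=\Cov(F^\circ,u^m)\Ho_n$ is diffuse. Hence every
subsequential limit in distribution of $(g_J,\Xi)$ satisfies
\[
 \E[\Xi\,f(g_J,\Xi)]=\Lambda\,\E[\nabla_\Xi f(g_J,\Xi)]\,.
\]
Taking sines and cosines for $f$, we find that its characteristic function obeys
$\nabla_b\phi(a,b)=-\Lambda b\,\phi(a,b)$. Thus $\phi(a,b)=\phi(a,0)\exp(-b^\top\Lambda b/2)$. By
Lemma~\ref{lem:space}(b), this is the required distribution.
\end{proof}

\begin{definition}[Convergence of images]
For random images $a^{(n)}$ and $a\in L^2$ we write $a^{(n)}\tto a$ if for every $\varepsilon>0$
there is an expression $u$ with $\norm{a-u}\le\varepsilon$ and
$\limsup_n\norm{a^{(n)}-u^{(n)}}_n\le\varepsilon$. For images with several channels this is
understood channelwise.
\end{definition}

The relation $\tto$ is linear. To prove $a^{(n)}\tto a$, it is clearly enough to approximate in the
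same sense by any pairs $b^{(n)}\tto b$.

\begin{theorem}\label{thm:limit}
Every image model satisfies $x^{(n)}\tto x$. If $a^{(n)}\tto a$, then:
\begin{enumerate}
\item $\norm{a^{(n)}}_n\to\norm a$;
\item if $J$ is finite and $f_n$ are uniformly Lipschitz and converge locally uniformly to $f$, then
$\big(f_n((a^{(n)}_{j+l})_{l\in J})\big)_{j\in G_n}\tto f((a_l)_{l\in J})$;
\item $\Qo_na^{(n)}\tto\Qo a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Approximate $x$ in $L^2$ by a smooth function of finitely many $g_l$. The restriction of this field
to $G_n$ and its realization differ in only $O(n^{d-1})$ pixels. This gives $x^{(n)}\tto x$.

All maps in (a)--(c) are uniformly Lipschitz, so we may assume that $a$ is an expression and
$a^{(n)}$ its realization. Then (a) follows from Proposition~\ref{prop:se}. In (b), the bounded fourth
moments allow us to replace $f_n$ by $f$. Mollification approximates $f$ uniformly by smooth
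functions, and for these the result is again an expression.

For (c), we first show that
\begin{equation}\label{eq:omega}
 b^{(n)}\tto b\ \text{ and }\ \E b=0\quad\Longrightarrow\quad\omega_nb^{(n)}\tto\omega b\,.
\end{equation}
We may take $b$ to be a centered expression. Let $\varphi$ be a Fej\'er mean of $\omega$ of fixed
order, so that $\varphi b$ is an expression. By \eqref{eq:poincare},
\[
 \norm{(\omega_n-\varphi)b^{(n)}}_n^2\le C\hs{\omega_n-\varphi}^2+\abs{\E b_0^{(n)}}^2
 \to C\int\abs{\omega-\varphi}^2dk\,.
\]
Also $\norm{(\omega-\varphi)b}^2=\int\abs{\omega-\varphi}^2\Sigma_b\,dk$. Both integrals tend to zero
as the order grows, which proves \eqref{eq:omega}.

Now write $a=\E a+u+\sum_{m,l}c_{m,l}S_l\xi^m$, where $c_{m,l}$ is the expected derivative of $a$
with respect to $\xi^m_l$. Then $\xi=\Ho u$ can be appended to the program. By \eqref{eq:H2},
\[
 \Qo_na^{(n)}=\E a+\omega_nu^{(n)}+\xi^{(n)}
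 +\sum_{m,l}c_{m,l}S_l(1-\omega_n)\big(\omega_nu^{m,(n)}+\xi^{m,(n)}\big)\,.
\]
By \eqref{eq:Q}, the same formula without the index $n$ gives $\Qo a$. So (c) follows from
\eqref{eq:omega}.
\end{proof}

\section{Optimal null space learning}\label{sec:opt}

Throughout this section, $x$ is an image model, $z^{(n)}=\Qo_nx^{(n)}$ is the linear reconstruction,
and $z=\Qo x=\omega x+\Ho x$ is its limit.

\subsection{Null space cascades}

A \emph{local network} is a map between images with finitely many channels of the form
$\NN(h)_j=f((h_{j+l})_{l\in J})$, where the receptive field $J$ is finite and $f$ is Lipschitz. Every
CNN with stride one, periodic padding and Lipschitz activations is a local network, whatever its depth
and width.

\begin{definition}[Cascade]\label{def:cascade}
A cascade with $T$ stages consists of local networks $\NN_1,\dots,\NN_T$, the last of which has one
output channel. It computes
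\[
 h^0=z^{(n)}\,,\qquad a^t=\NN_t(h^{t-1})\,,\qquad h^t=(a^t,\Po_na^t)\,,
\]
where $\Po_n$ acts on each channel. Its \emph{residual output} is $a^T$, and its \emph{null space
output} is $z^{(n)}+\Po_na^T$.
\end{definition}

Local networks can copy channels, so skip connections and memory are included. The null space output
adds to $z^{(n)}$ a Lipschitz correction with values in $\ker(\Ao_n)$. Hence the regularization results
of \cite{sah} apply to it. Suppose further that $\Ao_n^*\Ao_n$ has the symbol $\lambda m_n$ with a
continuous function $\lambda$ on the torus. For continuous $\varphi$ we then have
$\varphi(\Ao_n^*\Ao_n)=\varphi(0)\Po_n+\varphi(\lambda)\Qo_n$, and $\varphi(\lambda)$ is a uniform limit
of finitely supported convolutions. So gradient and proximal steps for the data term are covered as well,
at the cost of one stage each.

We allow the networks to be retrained for every $n$ and every mask. A sequence of cascades is
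\emph{bounded} if the receptive fields and channel numbers are fixed and if, for the functions $f$ that
define its networks, the Lipschitz constants and the values $f(0)$ are bounded. The optimal errors are
\[
 \Res_T\coloneqq\inf\,\liminf_{n}\norm{x^{(n)}-a^T}_n^2\,,\qquad
 \Null_T\coloneqq\inf\,\liminf_{n}\norm{x^{(n)}-z^{(n)}-\Po_na^T}_n^2\,,
\]
where the infima run over all bounded sequences of cascades with $T$ stages.

\subsection{Optimal errors}

The information available to the $t$-th network is described by the invariant $\sigma$-fields
\[
 \cY_1\coloneqq\sigma(z)\,,\qquad\cY_{t+1}\coloneqq\cY_t\vee\sigma\big(\Qo L^2(\cY_t)\big)\,.
\]

\begin{lemma}\label{lem:reduce}
We have $\Res_T=\dist(x,L^2(\cY_T))^2$ and $\Null_T=\dist(\Po x,\Po L^2(\cY_T))^2$. Both values are
approached by cascades of ReLU networks that do not depend on $n$.
\end{lemma}

\begin{proof}
Given a bounded sequence, pass to a subsequence that realizes the lower limit and along which the
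defining functions converge locally uniformly. By Theorem~\ref{thm:limit}, the errors converge to
$\norm{x-a^T}^2$ and $\norm{\Po(x-a^T)}^2$, where $a^T$ is computed by the limiting cascade from $z$ and
$\Po$. By induction, $a^t\in L^2(\cY_t)$. This proves the lower bounds.

It remains to show that the set $\mathcal O_t$ of residual outputs of ReLU cascades with $t$ stages is
dense in $L^2(\cY_t)$. Continuous piecewise linear functions with compact support are dense in $L^2$ of
every probability measure on a Euclidean space, and they are ReLU networks \cite{arora}. Applying them to
finitely many values of $z$ settles the case $t=1$. If $\mathcal O_t$ is dense, then the fields $a$ and
$\Po a$ with $a\in\mathcal O_t$ generate $\cY_{t+1}$. Finitely many of them can be computed in parallel
channels, so the same argument shows that $\mathcal O_{t+1}$ is dense.
\end{proof}

Put $\cU_0=\{0\}$ and $\cU_t=L^2(\cY_t)\cap\cN$ for $t\ge1$. These closed invariant subspaces increase
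with $t$.

\begin{lemma}\label{lem:info}
For $t\ge1$ we have $\cY_t=\sigma(z,\Ho\cU_{t-1})$, and $\R+\cU_t+[z]+\Ho\cU_{t-1}$ is dense in
$L^2(\cY_t)$.
\end{lemma}

\begin{proof}
The first claim holds for $t=1$. Assume it for $t$. Then variables $a=f(b_1,\dots,b_p)$ with smooth $f$
and $b_i\in\{z_j\}_j\cup\Ho\cU_{t-1}$ are dense in $L^2(\cY_t)$. Each $b_i$ is the sum of a function of
$g$ and an element of $\Wo\cN$. Gaussian integration by parts, conditionally on $g$, gives
$\E[aw]=\sum_i\E[\partial_if]\,\E[b_iw]$ for all $w\in\Wo\cN$. Hence
$a-\E a-\sum_i\E[\partial_if]\,b_i$ belongs to $\cU_t$. This proves the second claim.

Now $\Qo$ fixes $\R+[z]$. By \eqref{eq:Q}, it maps $\Ho\cU_{t-1}$ into $L^2(\cY_t)$, and for $u\in\cU_t$
we have $\Qo u-\Ho u=\omega u\in L^2(\cY_t)$. Therefore
$\cY_{t+1}=\cY_t\vee\sigma(\Ho\cU_t)=\sigma(z,\Ho\cU_t)$.
\end{proof}

\begin{theorem}[Optimal errors]\label{thm:main}
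For every sampling density and every image model, the recursion \eqref{eq:rec1}, \eqref{eq:rec2} is well
defined and satisfies $0\le e_t\le r_t\le e_{t-1}$ almost everywhere. For every $T\ge1$,
\[
 \Res_T=\int_{\TT^d}r_T\,dk\,,\qquad\Null_T=\int_{\TT^d}e_T\,dk\,.
\]
Both values are approached by ReLU cascades that depend only on $\omega$ and on the image model.
\end{theorem}

\begin{proof}
Let $u^t$ be the orthogonal projection of $x$ onto $\cU_t$. Put $w^t=x-u^t\in\cN$ and
$v_t=\Sigma_{w^t}$, so that $v_0=\Sigma_x$ and $v_t\le v_{t-1}$. We define $e_t=(1-\omega)v_t$, let $r_t$
be the spectral density of $x-\E[x\mid\cY_t]$, and verify that these functions obey the recursion.

\emph{Proof of \eqref{eq:rec1}.} Set
\begin{equation}\label{eq:zeta}
 \zeta^{t-1}=z-\Ho u^{t-1}=\omega x+\nu^{t-1}\,,\qquad\nu^{t-1}=\Ho w^{t-1}\,.
\end{equation}
The field $\nu^{t-1}$ is Gaussian, independent of $g$, and has spectral density $\omega e_{t-1}$. By
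Lemma~\ref{lem:info}, $\cY_t=\sigma(\zeta^{t-1},\Ho\cU_{t-1})$. The spaces $\Ho\cU_{t-1}$ and
$[\nu^{t-1}]$ are orthogonal subspaces of $\Wo\cN$. So $\Ho\cU_{t-1}$ is independent of
$(g,\zeta^{t-1})$, and $\E[x\mid\cY_t]=\E[x\mid\zeta^{t-1}]$.

\emph{Proof of \eqref{eq:rec2}.} Put $b=\zeta^{t-1}-\omega u^t=\omega w^t+\Ho w^{t-1}$. By
Lemma~\ref{lem:info},
\[
 L^2(\cY_t)=\R\oplus\cU_t\oplus[b]\oplus\overline{\Ho\cU_{t-1}}\,.
\]
The sum is orthogonal because $w^t\perp\cU_t$, $w^{t-1}\perp\cU_{t-1}$ and $\cN\perp\Wo\cN$. The field
$w^t$ is orthogonal to all summands except $[b]$. Thus $x-\E[x\mid\cY_t]$ is the error of the projection
of $w^t$ onto $[b]$. We have $\Sigma_b=\omega^2v_t+\omega(1-\omega)v_{t-1}$, and the cross spectral
density of $w^t$ and $b$ is $\omega v_t$. The Wiener filter formula gives
\[
 r_t=v_t-\omega^2v_t^2/\Sigma_b\ \text{ where }\Sigma_b>0\,,\qquad r_t=v_t\ \text{ where }\Sigma_b=0\,.
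\]
Where $e_{t-1}=0$ we have $\omega=1$ or $v_{t-1}=0$, and in both cases $r_t=e_t=0$. Where $e_{t-1}>0$ we
have $\omega<1$, and the formula becomes
\[
 r_t=\frac{e_te_{t-1}}{\omega e_t+(1-\omega)e_{t-1}}\,.
\]
Since $e_t\le e_{t-1}$, this shows $e_t\le r_t\le e_{t-1}$ and $e_{t-1}-\omega r_t>0$. Solving for $e_t$
gives \eqref{eq:rec2}.

\emph{The optimal errors.} Lemma~\ref{lem:reduce} gives $\Res_T=\int r_T\,dk$. Next, $\Po$ vanishes on
$\R+[z]$, and $\Po\Ho u=-\Po\omega u$ by \eqref{eq:Q}. By Lemma~\ref{lem:info}, $\Po\cU_T$ is therefore
dense in $\Po L^2(\cY_T)$. For $u\in\cU_T$ we have, by \eqref{eq:Q},
\[
 \norm{\Po(x-u)}^2=\int(1-\omega)\big(v_T+\Sigma_{u^T-u}\big)\,dk\,.
\]
The minimum is attained at $u=u^T$ and equals $\int e_T\,dk$.
\end{proof}

The theorem compares the two kinds of two-step networks frequency by frequency. By \eqref{eq:rec2},
\begin{equation}\label{eq:compare}
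 (1-\omega)\,r_t\le e_t\le r_t\,.
\end{equation}
The best null space network is strictly better than the best residual network at exactly those
frequencies where $0<\omega<1$ and $0<r_1<e_0$.

The proof also covers noisy data $\Ao_n(x^{(n)}+\eta^{(n)})$, where $\eta$ is another image model built
from $g$, for example white noise independent of $x$. One runs the recursion for $x+\eta$. Since
$\Ho\cU_{T-1}$ is independent of $(g,\zeta^{T-1})$, the optimal error of the residual output is then
$\norm{x-\E[x\mid\zeta^{T-1}]}^2$.

\subsection{When two steps suffice}

To separate consecutive numbers of stages we superpose sparse fields of very different strengths. A
\emph{spike field} of density $\rho$ has independent values, equal to $\pm\rho^{-1/2}$ with probability
$\rho/2$ each and to $0$ otherwise.

\begin{lemma}\label{lem:spike}
Let $\Gamma\subset\TT^d$ be symmetric with measure $\beta>0$, and put $\varphi=1_\Gamma/\beta$. There is
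a constant $C_\Gamma$ with the following property. Given $\varepsilon,M>0$, let $s$ be a spike field of
sufficiently small density. Then for all $b,b'\in L^2$ with $\E b^4\le M$, some function $\hat s$ of
$\varphi s+b+b'$ satisfies $\norm{\hat s-s}\le\varepsilon+C_\Gamma\norm{b'}$.
\end{lemma}

\begin{proof}
We have $\check\varphi(0)=1$, $\check\varphi\in\ell^2$, and $\abs{\check\varphi(j)}<1$ for $j\ne0$. So
$\theta=\max_{j\neq0}\abs{\check\varphi(j)}<1$. Put $y=\varphi s+b+b'$. Let
$\hat s=\rho^{-1/2}\operatorname{sign}(y)$ if $\sqrt\rho\,\abs y>(1+\theta)/2$, and $\hat s=0$ otherwise.
Take a finite set $J\ni0$ and put $\kappa=(1-\theta)/6$. Then $\hat s_0=s_0$ unless $J$ contains two
spikes, or one of the variables $\sum_{j\notin J}\check\varphi(j)s_j$, $b$, $b'$ has modulus at least
$\kappa\rho^{-1/2}$. Markov's inequality gives
\[
 \norm{\hat s-s}^2\le\frac4\rho\Big(\abs J^2\rho^2+\frac\rho{\kappa^2}\sum_{j\notin J}\check\varphi(j)^2
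 +\frac{\rho^2M}{\kappa^4}+\frac{\rho\norm{b'}^2}{\kappa^2}\Big)\,.
\]
Choose first $J$ large and then $\rho$ small, and put $C_\Gamma=2/\kappa$.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}\mbox{}
\begin{enumerate}
\item If $\omega\in\{0,1\}$ almost everywhere, then $\Res_T=\Null_T=\Res_1$ for every image model and
every $T\ge1$.
\item Otherwise, for every $T\ge1$ and $\delta>0$ there is an image model with
\[
 \Null_{T+1}\le\Res_{T+1}<\delta\,\Null_T\,.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $\omega e_t\le\omega e_0=0$, so $\zeta^t=\omega x$ and $r_t=r_1$ for all $t$. Where $e_{t-1}>0$
we have $\omega=0$, and \eqref{eq:rec2} gives $e_t=r_t$. Elsewhere both functions vanish.

(b) Choose $\sigma>0$ such that $\Gamma=\{\sigma\le\omega\le1-\sigma\}$ has measure $\beta>0$, and fix a
small $\varepsilon>0$. Let $s^1,\dots,s^{T+1}$ be independent spike fields with densities $\rho_i$, and put
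\[
 x=1_\Gamma\sum_{i=1}^{T+1}\alpha_is^i\,,\qquad\alpha_{T+1}=1\,.
\]
The positive parameters are chosen in the order $\rho_{T+1},\alpha_T,\rho_T,\dots,\alpha_1,\rho_1$. Each
condition imposed below on a parameter involves only those chosen before it. All $e_t$ vanish outside
$\Gamma$.

\emph{Lower bound.} We claim that $e_t\ge\sigma\alpha_{t+1}^2/2$ on $\Gamma$ for $0\le t\le T$. This is
clear for $t=0$. Assume it for $t-1$. Then $\omega^{-1}\nu^{t-1}$ has spectral density at least
$\tau=\sigma\alpha_t^2/2$ on $\Gamma$. In distribution it therefore equals $1_\Gamma\eta+\eta'$, where
$\eta$ is Gaussian white noise of variance $\tau$ and $\eta'$ is an independent Gaussian field. In this
representation, $\zeta^{t-1}$ is a function of $\alpha_{t+1}s^{t+1}+\eta$, of $\eta'$, and of the other
spike fields.

Conditioning on all of these can only lower the spectral density of the error. Hence, on $\Gamma$, $r_t$
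is at least the minimal mean squared error for estimating the scalar $\alpha_{t+1}s^{t+1}_0$ in Gaussian
noise of variance $\tau$. This error tends to $\alpha_{t+1}^2$ as $\tau\to\infty$. We choose $\alpha_t$ so
large that it is at least $\alpha_{t+1}^2/2$. Then \eqref{eq:compare} proves the claim for $t$. In
particular,
\begin{equation}\label{eq:lower}
 \Null_T\ge\sigma\beta/2\,.
\end{equation}

\emph{Upper bound.} Let $p^t$ be the conditional expectation of $\sum_{i\le t}\alpha_is^i$ given $\cY_t$,
and let $\Delta_t$ be the norm of its error, with $p^0=0$ and $\Delta_0=0$. Suppose that
$\Delta_{t-1}\le1$. Then
\begin{equation}\label{eq:noise}
 \int e_{t-1}\,dk\le\norm{x-1_\Gamma p^{t-1}}^2\le2+2\sum_{i\ge t}\alpha_i^2\,,
\end{equation}
where the first inequality uses $e_0\le\Sigma_x$ if $t=1$ and $e_{t-1}\le r_{t-1}$ otherwise. With
$\varphi=1_\Gamma/\beta$ and \eqref{eq:zeta}, consider the $\cY_t$-measurable field
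\[
 \alpha_t^{-1}\varphi\big(\omega^{-1}\zeta^{t-1}-p^{t-1}\big)=\varphi s^t+b+b'\,,\qquad
 b=\alpha_t^{-1}\varphi\Big(\sum_{i>t}\alpha_is^i+\omega^{-1}\nu^{t-1}\Big)\,.
\]
Here $\norm{b'}\le\Delta_{t-1}/(\beta\alpha_t)$. The fields $\varphi s^i$ have finite fourth moments, and
the variance of the Gaussian part of $b$ is controlled by \eqref{eq:noise}. So $\E b^4$ has a bound that
depends only on $\sigma$, $\Gamma$, $\alpha_t$ and the parameters with index $i>t$. Choose $\rho_t$
according to Lemma~\ref{lem:spike}, with accuracy $\varepsilon/\alpha_t$. The estimate
$p^{t-1}+\alpha_t\hat s$ then shows that
\[
 \Delta_t\le(1+C_\Gamma/\beta)\,\Delta_{t-1}+\varepsilon\,.
\]
If $\varepsilon$ is small, induction gives $\Delta_t\le C'\varepsilon\le1$ for all $t\le T+1$, with $C'$
depending only on $\Gamma$ and $T$. Hence $\Res_{T+1}\le\Delta_{T+1}^2\le(C'\varepsilon)^2$. Together with
\eqref{eq:lower}, this proves (b).
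\end{proof}

By Proposition~\ref{prop:examples}, limited-angle CT and band-limited deconvolution fall under case (a).
For $\lfloor cn\rfloor$ equiangular views, case (a) holds if and only if $c\ge\pi/\sqrt2$. This is the
Nyquist condition for the highest frequency of the grid.

The separation is not confined to specially constructed images. For constant sampling density it occurs
for every non-Gaussian distribution of independent pixels.

\begin{corollary}\label{cor:iid}
Let $\omega\in(0,1)$ be constant, and let the $x_j$ be independent, nonconstant and not Gaussian. Then
\[
 \Res_1>\Null_1>\Res_2>\Null_2>\cdots>0\,.
\]
If, in addition, $\rho=\mathbb P(x_0\ne0)$ satisfies $\kappa\coloneqq2\rho\log(\ee/\rho)<\omega$, then
\[
 \Null_T\le\Big(\frac{\kappa(1-\omega)}{\omega(1-\kappa)}\Big)^T(1-\omega)\,\E x_0^2\to0\,.
\]
\end{corollary}

\begin{proof}
Let $V_\gamma$ be the conditional variance of $x_0$ given $\sqrt\gamma\,x_0$ plus standard normal noise.
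Put $\mmse(\gamma)=\E V_\gamma>0$ and $F(\gamma)=1/\mmse(\gamma)-\gamma$. All $e_t$ and $r_t$ are constant,
and the recursion reads
\[
 (1-\omega)/e_0=F(0)\,,\qquad(1-\omega)/e_t=F(\omega/e_{t-1})\,.
\]
By \cite{gwsv}, $\mmse$ is continuous on $[0,\infty)$ and $\mmse'(\gamma)=-\E V_\gamma^2$ for $\gamma>0$.
Thus $F'(\gamma)=\Var(V_\gamma)/\mmse(\gamma)^2$. If $V_\gamma$ were constant, the law of $x_0$ weighted by
$\exp(-\gamma x_0^2/2)$ would have a quadratic log-Laplace transform, and $x_0$ would be Gaussian. So $F$
is strictly increasing. By induction $0<e_t<e_{t-1}$, and \eqref{eq:rec2} gives $e_t<r_t<e_{t-1}$.

In unit noise, soft thresholding at level $\lambda$ has risk at most $1+\lambda^2$ at every point, and at
most $\exp(-\lambda^2/2)$ at zero. The choice $\lambda^2=2\log(1/\rho)$ gives
$\gamma\mmse(\gamma)\le\kappa$. Hence $F(\gamma)\ge\gamma(1-\kappa)/\kappa$, which yields the second claim.
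\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the optimal errors of residual networks, null space networks and cascades of any length for
Fourier sampling problems on large images. The null space projector splits into a localized part, which a
CNN can imitate, and a diffuse part, which a CNN sees as Gaussian noise. Only a further application of the
projector can lower this noise, and the recursion \eqref{eq:rec1}, \eqref{eq:rec2} gives the exact amount.
Two-step networks match all cascades, for all image models, precisely when the sampling density takes only
the values zero and one.

The results are asymptotic and concern what the architectures can achieve, not what training finds. They
do not cover receptive fields that grow with the image, as in a U-net whose coarsest level sees all pixels.
They also exclude regular undersampling, where the point spread function has distant peaks and does not
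converge uniformly. It remains open how fast the receptive field must grow in order to replace one stage of
a cascade, and how the recursion extends to nonstationary images and to operators that are not shift
invariant.

\end{document}
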